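# The Order of Identification with Multiple Precise but Nonlinear Measurements of a Latent Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression whose regressor is observed through $S\ge4$ sources with unknown smooth monotone measurement functions. The source errors are mutually mean independent and may be arbitrarily heteroskedastic. Existing bounds for this model shrink with the curvature of the measurement functions. We hold curvature fixed and ask how the identified set shrinks with the noise level $\sigma$. When the sources differ in shape, in the sense of a rank condition, the sharp identified set for the structural coefficient has width of exact order $\sigma^{2^{S-1}+1}$. The exponent is 9 with four sources, 17 with five, and 33 with six. The upper bound requires neither small curvature nor knowledge of $\sigma$. The lower bound holds even if the measurement functions are known and the true errors are independent and Gaussian. Nonlinearity is responsible for the exponential growth: with linear sources, the exact exponent for general smooth moments of the latent regressor is $S+1$. A penalized minimum-distance estimator attains the identification order, up to a sampling error of order $n^{-1/2}$.

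## 1. Introduction

Occupational exposure to artificial intelligence is measured by several competing scores. Ogut and Yin (2026) treat these scores as noisy nonlinear functions of one latent variable, scaled so that the average measurement function is linear. They require the errors to be only mean independent of one another, and they bound the structural coefficient by an interval whose width is quadratic in the curvature of the sources.

Their data suggest a different small parameter. The five scores they retain have an estimated relative curvature of 0.41, while all pairwise correlations exceed 0.82. The sources are thus visibly nonlinear but fairly precise. Yet the population interval does not depend on the noise level and would be just as wide with no noise at all.

This paper asks how much precision is worth in that model. Regressing the outcome on the average source leaves a bias of order $\sigma^2$, where $\sigma$ is the scale of the errors. One might expect each further source to remove one more power of $\sigma$. For general moments of the latent variable, this is what happens when the sources are linear.

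Our main result is that, when the sources have different shapes, each further source essentially doubles the exponent. The identified set, based on the entire distribution of the data, has width of exact order
$$\sigma^{2^{S-1}+1}.$$
The exponent comes from a count. Mean independence makes every product of distinct sources unbiased for the product of their measurement functions. Leaving out one source gives $2^{S-1}$ such products, so some combination of them vanishes to order $2^{S-1}-1$ at any chosen latent value. The omitted source locates that value to within $\sigma$, and entering it through a hinge function gains two more orders. Most of the work lies in showing that ignorance of the measurement functions costs nothing in this exponent, and that no other feature of the data improves it.

The nearest earlier work uses the small-error approximation of Chesher (1991). For heteroskedastic errors, Evdokimov and Zeleneev (2024) identify a nonparametric regression up to order $\sigma^3$, or $\sigma^4$ when the conditional third moment of the error vanishes. They use an instrument, which may be a second measurement. Jochmans and Weidner (2018) remove the leading bias from the distribution of noisy draws. These papers give corrections of fixed order. We determine the best possible order for each number of sources.

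Section 2 states the model, Section 3 gives the identification results, and Section 4 treats estimation. Section 5 concludes. All proofs are in Appendix A.

## 2. The Measurement Model

### 2.1 Setup

The analyst observes $Y$ and $M=(M_1,\dots,M_S)$, with $S\ge4$, where
$$Y=a+bT+\varepsilon,\qquad M_s=\mu_s(T)+U_s,\qquad \frac1S\sum_s\mu_s(t)=t. \tag{1}$$
The last equation is the consensus normalization. The parameter of interest is the coefficient on the standardized latent variable, $\beta=b\operatorname{sd}(T)$. We omit controls. Write $X=\mu(T)$, and write $\bar x$ for the average of the coordinates of a vector $x$.

### 2.2 Assumptions

Fix a constant $K$, which may be arbitrarily large.

**Assumption 1. Mean independence.**
The errors have finite moments of all orders, $\mathbb E[\varepsilon\mid T]=0$, and for each $s$,
$$\mathbb E[U_s\mid T,\{U_r:r\ne s\}]=0,\qquad \mathbb E[U_s\mid T,\varepsilon]=0.$$

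**Assumption 2. Regularity.**
The support of $T$ is an interval $I\subset[-K,K]$, on which $T$ has a density $f$ with $1/K\le f\le K$. Each $\mu_s$ is nondecreasing on $I$ and has continuous derivatives of orders $0,\dots,2^S$ bounded by $K$.

A *structure* is a choice of $a$, $b$, $\mu$ and the law of $(T,U,\varepsilon)$ that satisfies (1) and Assumptions 1 and 2. The analyst assumes nothing else. The next assumption describes only the true data-generating process.

**Assumption 3. Precise sources.**
In the true structure $U=\sigma V$, where $a$, $b$, $\mu$ and the law of $(T,V,\varepsilon)$ do not depend on $\sigma$. Each $\mu_s$ is infinitely differentiable with $\mu_s'>0$ on $I$, and Assumption 2 holds with some constant smaller than $K$.

Tildes mark a competing structure. The sharp identified set $\mathcal B_\sigma$ consists of the values $\tilde\beta$ of all structures that generate the true law of $(Y,M)$. Constants $c,C>0$ may depend on $S$, $K$ and the fixed objects in Assumption 3. They never depend on $\sigma$ or on the competing structure.

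### 2.3 Discussion of the assumptions

Assumption 1 contains the conditional mean restrictions of Ogut and Yin. It allows, for example, a common volatility factor in the errors. It implies
$$\beta=\operatorname{Cov}(Y,\bar M)/\operatorname{sd}(T), \tag{2}$$
so the difficulty lies in recovering the latent variance. Assumption 2 replaces their small-curvature approximation with higher-order smoothness on a bounded support.

Ogut and Yin also impose homoskedasticity, while noting that it can be weakened to a bounded conditional variance. We drop it for two reasons. First, a bounded score must become less noisy as its mean approaches an end of its range. Second, homoskedasticity comes close to settling the problem by a classical argument. Suppose it holds and $\mathbb E[\varepsilon U_1U_2]=0$. For centered variables, expanding the products gives $\mathbb E[YM_1M_2]=b\,\mathbb E[\bar MM_1M_2]$. As in Geary (1942), this identifies $b$ whenever the last expectation is nonzero.

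## 3. Identification

### 3.1 Local relations among the sources

For a set $A$ of sources, write $x^A=\prod_{r\in A}x_r$. Let $\mathcal L$ be the span of these monomials, which we call the multilinear polynomials. Let $\mathcal L_s$ be the subspace not involving $x_s$. Its dimension is
$$D=2^{S-1}.$$
For each $s$ and $t$, form a $D\times D$ matrix with one column for each $A\not\ni s$. Its first $D-1$ rows contain the derivatives of $\mu^A$ at $t$ of orders $0,\dots,D-2$, and its last row contains $x^A$. Let $p_{s,t}(x)\in\mathcal L_s$ be its determinant. Taylor expansion gives, with $d=D$,
$$p_{s,t}(\mu(u))=W_s(t)\frac{(u-t)^{d-1}}{(d-1)!}+O(|u-t|^d), \tag{3}$$
where $W_s$ is the Wronskian of the $D$ products. Let $N_s(t)=\nabla p_{s,t}(\mu(t))$.

**Assumption 4. Distinct shapes.**

(a) $W_s(t)\ne0$ for all $s$ and all $t\in I$.

(b) The vectors $(W_s(t),N_s(t))$, $s=1,\dots,S$, are linearly independent for all $t\in I$.

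(c) No nonzero polynomial of degree at most two in each variable vanishes on $\mu(I)$.

This assumption also concerns only the true structure. It is unaffected by relabeling the latent variable or changing the origin and units of a source, since these act by invertible row and column operations. Examples therefore need not be normalized as in (1). By continuity, the assumption survives small smooth perturbations of $\mu$.

**Proposition 1. Prevalence of distinct shapes.**

(i) For every $S\ge4$ there is a nonzero polynomial in $\mu(t)$ and finitely many of its derivatives such that Assumption 4 holds on any interval where that polynomial does not vanish.

(ii) Let $S\ge5$ and $\mu_s(t)=c_s(e^{h_st}-1)/h_s$ with $c_s>0$. For Lebesgue-almost every $h\in\mathbb R^S$, Assumption 4 holds on every compact interval.

The sources in part (ii) are Box–Cox transformations of $e^T$. They have the form $c_s\phi(h_st)/h_s$ that Ogut and Yin use to illustrate their curvature restriction.

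### 3.2 The identified set

The upper bound uses a restricted collection of moments. For two laws $P,\tilde P$ of the data, let $\Delta[\cdot]$ denote the absolute difference of expectations, and define
$$\rho(P,\tilde P)=\Delta[Y]+\Delta[Y\bar M]+\sum_A\Delta[M^A]+\sum_s\sum_{A\not\ni s}\int_{-K}^K\Delta[(M_s-v)_+M^A]\,dv.$$

**Proposition 2. Stability.**
Suppose Assumptions 1 through 3 hold. Let $d=S$, or let $d=2^{S-1}$ if Assumption 4(b) holds. For any competing structure, set
$$\alpha=\rho(P,\tilde P)+\mathbb E|U|^{d+1}+\mathbb E|\tilde U|^{d+1}.$$
For each smooth function $G$ there are $\alpha_0,C>0$ such that $\alpha\le\alpha_0$ implies
$$|\tilde\beta-\beta|+|\mathbb EG(\tilde T)-\mathbb EG(T)|\le C\alpha,\qquad \|\tilde\mu-\mu\|_{C^2(I\cap\tilde I)}\le C\alpha^{(d-3)/(d+1)}.$$

Any structure that reproduces the data must itself have errors of order $\sigma$. This gives the upper bound.

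**Theorem 1. Upper bound.**
Under the conditions of Proposition 2, for all small $\sigma$, every structure that generates the true law of $(Y,M)$ satisfies
$$|\tilde\beta-\beta|+|\mathbb EG(\tilde T)-\mathbb EG(T)|\le C\sigma^{d+1},\qquad \|\tilde\mu-\mu\|_{C^2(I\cap\tilde I)}\le C\sigma^{d-3}.$$

The second inequality shows that the curvature of every source is also recovered to high order. For the converse, the errors must be nondegenerate.

**Assumption 5. Nondegenerate errors.**
There are an interval $\mathcal Y$ of positive length and $c_0>0$ such that, for every $t\in I$, the law of $(V,Y)$ given $T=t$ is at least $c_0$ times Lebesgue measure on $[-1,1]^S\times\mathcal Y$.

Independent Gaussian errors satisfy this assumption.

**Theorem 2. Lower bound.**
Suppose Assumptions 1 through 3, 4(a), 4(c) and 5 hold. For all small $\sigma$,
$$\mathcal B_\sigma\supset\Big\{\beta/\sqrt{1+\eta}:\ |\eta|\le c\,\sigma^{2^{S-1}+1}\Big\}.$$
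Each of these values is attained by a structure with the true measurement functions.

Combining the two theorems gives the main result.

**Corollary 1. Exact order of identification.**
Suppose Assumptions 1 through 5 hold and $\beta\ne0$. For all small $\sigma$,
$$c\,\sigma^{2^{S-1}+1}\le\operatorname{diam}\mathcal B_\sigma\le C\,\sigma^{2^{S-1}+1}.$$

The structures in Theorem 2 leave $\mu$ unchanged. Adding a curvature bound that the truth satisfies with slack therefore cannot improve the order.

### 3.3 Linear benchmark

**Proposition 3. Linear sources.**
Suppose Assumptions 1 through 3 and 5 hold and every $\mu_s$ is affine. If the smooth function $G$ is not a polynomial of degree at most $S+1$ on $I$, the identified set for $\mathbb EG(T)$ has width of exact order $\sigma^{S+1}$.

With five sources, $\mathbb E[e^T]$ is thus identified to order $\sigma^6$ when the sources are linear, even if they are known to be linear. It is identified to within $O(\sigma^{17})$ when their shapes are distinct and unknown. The reason is that the $2^{S-1}$ products of linear sources span only $S$ dimensions.

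### 3.4 Relation to earlier identification results

Hu and Schennach (2008) obtain point identification from conditional independence and injectivity conditions. Theorem 2 shows that mean independence does not suffice, and Corollary 1 measures the loss. The sharpness claim of Ogut and Yin is conditional on a curvature bound and two latent moments, so it does not conflict with Theorem 1.

The use of products of replicates as unbiased moments goes back to Halmos (1946). Hausman et al. (1991) use product moments in polynomial errors-in-variables models. Functional differencing (Bonhomme, 2012) and its approximate version (Dhaene and Weidner, 2023) construct moments that eliminate a latent variable when the conditional law of the data is parametric. Here that law is unknown. Our moment functions are also orthogonal to the measurement functions, in the sense of Chernozhukov et al. (2018). We find them by differentiating an integral equation until its unknowns appear, as in the decoupling method of Falb and Wolovich (1967).

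With discrete responses, non-identification can be proved by changing the latent law while preserving finitely many moments. Cui and Xu (2026) give a recent example. The additional difficulty in Theorem 2 is that every perturbation must stay within distance $\sigma$ of the measurement curve. This constraint determines the exponent.

### 3.5 Scope of the result

The results concern orders as $\sigma\to0$ with $S$ fixed. We do not evaluate the constants, and our bounds for $d=2^{S-1}$ deteriorate as the sources approach linearity. We therefore claim no numerical width for the AI-exposure application.

Assumption 4 must hold on the whole support. If it fails at a point, Theorem 1 still gives order $\sigma^{S+1}$, but we do not determine the exact order. Further restrictions, such as homoskedasticity or $\mathbb E[\varepsilon\mid T,U]=0$, leave Theorem 1 intact but are not covered by Theorem 2.

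## 4. Estimation

Let $P_n$ be the empirical law of $n$ independent observations. Choose a structure that minimizes
$$\rho(P_n,\tilde P)+\mathbb E|\tilde U|^{d+1} \tag{4}$$
to within $1/n$, and let $\hat\beta$ be its coefficient. The penalty removes the need to know $\sigma$.

**Theorem 3. Attainability.**
Under the conditions of Proposition 2, as $n\to\infty$ and $\sigma\to0$ at any relative rate,
$$\hat\beta-\beta=O_p\big(n^{-1/2}+\sigma^{d+1}\big).$$

With five sources of distinct shapes, $\hat\beta$ is root-$n$ consistent as soon as $\sigma=O(n^{-1/34})$. Regression on the average source requires $\sigma=O(n^{-1/4})$. By Theorem 2, no estimator can improve the second term uniformly over observationally equivalent structures. The minimization in (4) is infinite-dimensional, and we do not study its computation.

## 5. Conclusion

Under mean independence alone, nonlinear sources need not point identify the structural coefficient, but the remaining ambiguity vanishes very quickly with the noise. Its exact order is $\sigma^{2^{S-1}+1}$ when the sources have distinct shapes. The differences in curvature that bias covariance-based estimators are also what make products of the sources informative.

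## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\mathcal D(t)$ be the Gram determinant of the vectors in Assumption 4(b). Let $W_*(t)$ be the Wronskian along $\mu$ of all monomials of degree at most two in each variable. Both are polynomials in $\mu(t)$ and its derivatives, and Assumption 4 holds on any interval where $\mathcal D\,W_*\prod_sW_s$ does not vanish.

If $\mu_s=e^{h_st}$ with rationally independent exponents, each of these Wronskians is a nonzero Vandermonde determinant times an exponential. It remains to show that $\mathcal D$ is not the zero polynomial.

*A criterion.* Call a polynomial that vanishes along the curve a relation. Suppose $\mu$ is analytic and has the following properties:

- $\mathcal L_1$ contains no nonzero relation.
- For each $s\ge2$, $\mathcal L_s$ contains exactly one nonzero relation up to scale.
- These $S-1$ relations have independent gradients at some point of the curve.

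Linearly independent analytic functions have a Wronskian with isolated zeros. Hence, outside a discrete set of $t$, we have $W_1\ne0$, and the first $D-1$ rows defining $p_{s,t}$ have full rank for $s\ge2$. The relation in $\mathcal L_s$ lies in the kernel of those rows, so $p_{s,t}$ is a nonzero multiple of it and $W_s=0$. The gradients are also independent outside a discrete set. Therefore $\mathcal D(t)\ne0$ for some $t$.

*Four sources.* Take $\mu=(t,t^2,t^3,t+t^2+t^3)$ for $t>0$. The relations omitting sources 4, 3 and 2 are
$$x_1x_2-x_3,\qquad x_4-x_1-x_2-x_1x_2,\qquad (x_1-1)x_4-x_1x_3+x_1.$$
The first is unique because $\{1,2,3\}$ has seven distinct subset sums.

A relation omitting source 3, 2 or 1 has the form $Q_1\mu_4=Q_2$. Here $Q_1$ and $Q_2$ lie in the span of $\{1,t,t^2,t^3\}$, $\{1,t,t^3,t^4\}$ or $\{1,t^2,t^3,t^5\}$, respectively. Comparing coefficients forces $Q_1$ to be constant, a multiple of $t-1$, or zero, respectively.

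In coordinates $(x_2,x_3,x_4)$, the three gradients are $(t,-1,0)$, $(-1-t,0,1)$ and $(0,-t,t-1)$. Their determinant is 1, so the criterion applies.

*Five or more sources.* For $\mu_s=e^{h_st}$, multilinear relations arise exactly from coincidences among subset sums of $h$. We construct a positive vector $h$ with the following property. Up to sign, the nonzero solutions $v\in\{0,\pm1\}^S$ of $v\cdot h=0$ are linearly independent vectors $v^2,\dots,v^S$, and $v^s$ has its only zero in position $s$.

Such an $h$ satisfies the criterion. The relation given by $v^s$ is a difference of two monomials, and its gradient at $t=0$ is $v^s$.

For $S=5$ take $h=(3,1,5,7,9)$. The entries are odd and distinct, so a nonzero solution has exactly four nonzero entries. Checking the five quadruples gives
$$(1,0,-1,-1,1),\quad(1,-1,0,1,-1),\quad(1,1,1,0,-1),\quad(1,-1,1,-1,0).$$
Their last four coordinates have determinant 3.

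Given such an $h$ in dimension $S$, normalize $v^s_1=1$ and put $L=h_2+\dots+h_S$. Consider the vector $(L,h_2,\dots,h_S,L+h_1)$. We list its nonzero solutions by their first and last entries, up to sign.

- The pair $(0,0)$ gives none, by the induction hypothesis.
- The pairs $(0,1)$ and $(1,1)$ give none, because the middle entries contribute at most $L$ in absolute value.
- The pair $(1,0)$ gives only $(1,-1,\dots,-1,0)$.
- The pair $(1,-1)$ gives exactly the vectors $(1,-v^s_2,\dots,-v^s_S,-1)$.

The vectors in the last case are independent, and their first and last entries sum to zero. The vector in the third case violates this equation, so all $S$ solutions are independent. This completes the induction and proves (i).

For exponential curves, a shift of $t$ only rescales the sources. Thus $\mathcal D$ is nonzero at every $t$ if it is nonzero at one. We have shown that $\mathcal D(0)$ is a nonzero polynomial in $h$. Almost every $h$ avoids its zeros and has rationally independent entries, which proves (ii). ∎

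### A.2 Orthogonal moment functions

Extend $\mu$ smoothly, preserving the normalization in (1), to an interval $J=[t_0,t_1]$ containing $I$ in its interior. Take $J$ small enough that $\mu_s'>0$ and $|\mu_s|\le K$ on $J$.

We need polynomials $p_{s,t}\in\mathcal L_s$, smooth in $t\in J$, that satisfy (3) with linearly independent vectors $(W_s,N_s)$. For $d=D$, Assumption 4(b) supplies them after shrinking $J$.

For $d=S$, we redefine $p_{s,t}$, and with it $W_s$ and $N_s$. Put $y_r=(x_r-\mu_r(t))/\mu_r'(t)$, which equals $u-t+O(|u-t|^2)$ at $x=\mu(u)$. Let $p_{1,t}=y_2\cdots y_S$, so that $W_1\ne0$ and $N_1=0$.

For $s\ge2$, start from $y_1-y_{r(s)}$, where $r(\cdot)$ is a cyclic shift of $\{2,\dots,S\}$. For $j=2,\dots,S-1$ in turn, cancel the term in $(u-t)^j$ by subtracting a multiple of a product of $j$ distinct variables other than $y_s$. Then $W_s=0$ and $N_s=\nabla(y_1-y_{r(s)})$, which gives the required independence.

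For $\pi\in\mathcal L$ and continuous weights $w_s$, define
$$\psi(m)=\pi(m)+\sum_s\int_J(m_s-\mu_s(u))_+\,p_{s,u}(m)\,w_s(u)\,du. \tag{A.1}$$
Let $\|\psi\|$ be a norm of the coefficients of $\pi$ plus $\max_s\|w_s\|_\infty$. Changing variables to $v=\mu_s(u)$ shows that
$$\Delta[\psi(M)]\le C\|\psi\|\,\rho(P,\tilde P). \tag{A.2}$$
Let $H=\{x:\bar x=0\}$, and let $\Pi$ be the orthogonal projection onto $H$.

**Lemma A.1. Prescribed value and gradient.**
For any $\varphi\in C^{d+1}(J)$ and $\gamma\in C^2(J;H)$, there is a function of the form (A.1) such that, on $J$,
$$\psi(\mu(t))=\varphi(t),\qquad \Pi\nabla\psi(\mu(t))=\gamma(t),\qquad \|\psi\|\le C(\|\varphi\|_{C^{d+1}}+\|\gamma\|_{C^2}).$$

**Proof.** By (3), each $N_s$ is orthogonal to $\mu'$. Since $\sum_s\mu_s'=S\neq0$, the projection $\Pi$ is injective on the orthogonal complement of $\mu'$. The vectors $(W_s,\Pi N_s)$ therefore form a basis of $\mathbb R\times H$.

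Let $k_s(t,u)$ and $l_s(t,u)$ be the value and gradient of $(x_s-\mu_s(u))p_{s,u}(x)$ at $x=\mu(t)$. These functions are smooth. Since $d\ge4$,
$$\begin{aligned}k_s(t,u)&=\mu_s'(u)W_s(u)\frac{(t-u)^d}{(d-1)!}+O(|t-u|^{d+1}),\\ l_s(t,u)&=\mu_s'(u)N_s(u)(t-u)+O(|t-u|^2).\end{aligned} \tag{A.3}$$
The equations to be solved are
$$\begin{aligned}\varphi(t)-\pi(\mu(t))&=\sum_s\int_{t_0}^tk_s(t,u)w_s(u)\,du,\\ \gamma(t)-\Pi\nabla\pi(\mu(t))&=\sum_s\int_{t_0}^t\Pi l_s(t,u)w_s(u)\,du.\end{aligned} \tag{A.4}$$

We first choose $\pi$ so that, at $t_0$, the first left side has zero derivatives of orders $0,\dots,d$ and the second has zero derivatives of orders 0 and 1. This takes three steps.

1. Some $W_s(t_0)$ is nonzero. For that $s$ and $j=1,\dots,d-1$, the polynomial $\partial_t^jp_{s,t}|_{t=t_0}$ vanishes along the curve to exact order $d-1-j$. A combination of these polynomials matches the derivatives of $\varphi$ through order $d-2$.
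2. By the basis property, adding a combination of the $p_{s,t_0}$ matches $\varphi^{(d-1)}(t_0)$ and $\gamma(t_0)$.
3. By (A.3), adding a combination of the multilinear polynomials $(x_s-\mu_s(t_0))p_{s,t_0}$ matches $\varphi^{(d)}(t_0)$ and $\gamma'(t_0)$.

No step disturbs the earlier matches, and the coefficients of $\pi$ obey the stated bound.

Now differentiate the first equation in (A.4) $d+1$ times and the second twice. The result is a system
$$B(t)w(t)+\int_{t_0}^tQ(t,u)w(u)\,du=F(t),$$
where $Q$ is smooth and $F$ collects the differentiated left sides. By (A.3), column $s$ of $B$ is $\mu_s'\cdot(d\,W_s,\ \Pi N_s)$, so $B(t)$ is invertible throughout $J$.

This is a Volterra equation of the second kind. Successive approximation gives a continuous solution, and Gronwall's inequality gives $\|w\|_\infty\le C\|F\|_\infty$. Both sides of (A.4) have the same initial derivatives, so integration recovers (A.4). ∎

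From now on let $q=d+1$.

**Lemma A.2. Bias.**
Let $\psi$ be as in Lemma A.1. For any structure with $\tilde I\subset J$, put $\delta=\tilde\mu-\mu$ on $\tilde I$, $\omega^2=\mathbb E|\delta(\tilde T)|^2$ and $\nu^q=\mathbb E|\tilde U|^q$. Then
$$\big|\mathbb E\psi(\tilde M)-\mathbb E[\varphi(\tilde T)+\gamma(\tilde T)\cdot\delta(\tilde T)]\big|\le C\|\psi\|(\nu^q+\nu^2\omega+\omega^2).$$

**Proof.** By Assumption 1, we may replace $\tilde M_r$ by $\tilde X_r$ in the expectation of any function of $(\tilde T,\tilde M)$ that is affine in $\tilde M_r$. Doing so one coordinate at a time replaces $\pi(\tilde M)$ by $\pi(\tilde X)$ and $p_{s,u}(\tilde M)$ by $p_{s,u}(\tilde X)$ in (A.1).

For the remaining factor, write $v=\mu_s(u)$ and
$$(\tilde M_s-v)_+=(\tilde X_s-v)_++\tilde U_s1\{\tilde X_s>v\}+R,\qquad 0\le R\le|\tilde U_s|\,1\{|\tilde X_s-v|\le|\tilde U_s|\}.$$
The middle term has mean zero given $\tilde T$.

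The set of $u$ on which $R\ne0$ has length at most $C|\tilde U_s|$. On that set, $|u-\tilde T|\le C(|\tilde U_s|+|\delta|)$, where $\delta$ is evaluated at $\tilde T$. Since $\delta$ is bounded, (3) gives
$$|p_{s,u}(\tilde X)|\le|p_{s,u}(\mu(\tilde T))|+C|\delta|\le C(|\tilde U_s|^{d-1}+|\delta|).$$
By Cauchy–Schwarz and $q\ge4$,
$$|\mathbb E\psi(\tilde M)-\mathbb E\psi(\tilde X)|\le C\|\psi\|\,\mathbb E\big[|\tilde U|^{q}+|\tilde U|^2|\delta|\big]\le C\|\psi\|(\nu^q+\nu^2\omega).$$

Because each $\mu_s'$ is bounded away from zero, $\nabla\psi$ is Lipschitz on $[-K,K]^S$ with constant $C\|\psi\|$. Both structures satisfy (1), so $\delta\in H$. Hence
$$\psi(\tilde X)=\varphi(\tilde T)+\gamma(\tilde T)\cdot\delta+O(\|\psi\||\delta|^2).$$
Taking expectations completes the proof. ∎

### A.3 Proof of Proposition 2

*Step 1: consistency.* Consider any sequence of true and competing structures with $\alpha\to0$. Extend each $\tilde\mu$ by constants outside $\tilde I$. Along a subsequence, the intervals $\tilde I$ converge to an interval $I^*$, the functions $\tilde\mu$ converge uniformly to a continuous nondecreasing $\mu^*$, and $\tilde T$ converges in law to some $T^*$. The lower bound on the densities implies that $T^*$ has support $I^*$.

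The terms with $A=\varnothing$ in $\rho$ give $\mathbb E(\mu_s^*(T^*)-v)_+=\mathbb E(X_s-v)_+$ for all $v\in[-K,K]$. Thus $\mu^*(T^*)$ and $X$ have the same marginals. Each is a nondecreasing function of a scalar, so the marginals determine its joint law.

Their supports $\mu^*(I^*)$ and $\mu(I)$ therefore coincide. Both curves are parametrized by the coordinate average, so $I^*=I$ and $\mu^*=\mu$ on $I$. It follows that $\tilde I\subset J$ for small $\alpha$, and that $\omega\to0$ uniformly as $\alpha\to0$.

*Step 2: the measurement functions.* Put $k=2^S$. On intervals with length between $1/K$ and $2K$, the Sobolev embedding and interpolation inequalities (Adams and Fournier, 2003, Chapters 4 and 5) give
$$\|\delta\|_{C^2}\le C\|\delta\|_{W^{3,2}}\le C\|\delta\|_{L^2}^{1-3/k}\|\delta\|_{W^{k,2}}^{3/k}.$$
Let $\xi=2/(q-2)$. Then $3/k\le\xi<1$, because $k\ge2d$ and $q\ge5$. Assumption 2 and $\omega\le1$ yield
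$$\|\delta\|_{C^2(\tilde I)}\le C\omega^{1-\xi}. \tag{A.5}$$

Extend $\delta$ to $J$ by its quadratic Taylor polynomials at the ends of $\tilde I$. Apply Lemma A.1 with $\varphi=0$ and with $\gamma$ equal to this extension, so that $\|\psi\|\le C\omega^{1-\xi}$.

Apply Lemma A.2 to the competing structure, and also to the true structure, whose discrepancy from $\mu$ is zero. Comparing the two by (A.2) gives
$$\omega^2\le C\omega^{1-\xi}\big(\alpha+\alpha^{2/q}\omega+\omega^2\big).$$
By Step 1, the last term can be absorbed on the left. If $\omega>0$, then either $\omega^{1+\xi}\le C\alpha$ or $\omega^\xi\le C\alpha^{2/q}$. In both cases,
$$\omega\le C\alpha^{(q-2)/q}. \tag{A.6}$$
Together with (A.5), this gives $\|\delta\|_{C^2}\le C\alpha^{(q-4)/q}$, which is the second claim.

*Step 3: latent moments.* Apply Lemma A.1 with $\varphi=G$ and $\gamma=0$. The same comparison gives
$$|\mathbb EG(\tilde T)-\mathbb EG(T)|\le C\big(\alpha+\alpha^{2/q}\omega+\omega^2\big)\le C\alpha,$$
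by (A.6) and $q\ge4$. Taking $G(t)=t$ and $G(t)=t^2$ shows that the latent standard deviations differ by at most $C\alpha$. The values of $\operatorname{Cov}(Y,\bar M)$ differ by at most $C\rho$. Equation (2) completes the proof. ∎

### A.4 Proof of Theorem 1

Here $\rho=0$. By Proposition 2, it suffices to show that $\|\tilde U\|_q\le C\sigma$, where $\|\cdot\|_q$ is the $L^q$ norm.

Since $M$ has the same law in both structures, we can realize them on one probability space with $\tilde M=M$. Then $\tilde U=M-\mathbb E[M\mid\tilde T]$. Define
$$T_0=\mathbb E[T\mid\tilde T],\qquad Z=T-T_0,\qquad v_Z^2=\mathbb E[Z^2\mid\tilde T],\qquad v_U^2=\mathbb E[|U|^2\mid\tilde T].$$
A covariance is half the expected product of the differences between two independent copies. Since $\mu_s'\ge c$, this gives $\operatorname{Cov}(X_1,X_2\mid\tilde T)\ge cv_Z^2$. Assumption 1 for the competing structure then implies
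$$0=\operatorname{Cov}(M_1,M_2\mid\tilde T)\ge cv_Z^2-C(v_Zv_U+v_U^2).$$
Hence $v_Z\le Cv_U$.

Put $Z_s=\mu_s(T)-\mu_s(T_0)$. It has the sign of $Z$ and satisfies $c|Z|\le|Z_s|\le C|Z|$. We have
$$\tilde U_s=Z_s+R_s,\qquad R_s=U_s-\mathbb E[U_s+Z_s\mid\tilde T].$$
Thus $|R_s|\le|U_s|+Cv_U$, and Jensen's inequality gives $\|R_s\|_q\le C\sigma$.

Let $\chi(u)=u|u|^{q-2}$. Mean independence and Hölder's inequality give
$$0=\mathbb E[\tilde U_1\chi(\tilde U_2)]\ge c\|Z\|_q^q-C\sigma(\|Z\|_q+\sigma)^{q-1}.$$
Therefore $\|Z\|_q\le C\sigma$, and so $\|\tilde U\|_q\le C\sigma$. ∎

### A.5 Perturbation lemma

**Lemma A.3. Unobservable changes in the latent density.**
Suppose that, for each $s$, the space $\mathcal V_s=\{p\circ\mu:p\in\mathcal L_s\}$ has dimension $d$ and has a basis whose Wronskian is nowhere zero on $I$. Let $g$ be bounded, with $\int_Ig(t)p(\mu(t))\,dt=0$ for all $p\in\mathcal L$.

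For small $\sigma$, there is a function $z(t,m)$ on $I\times\mathbb R^S$ that vanishes unless $|m-\mu(t)|_\infty\le\sigma$ and satisfies $|z|\le C\|g\|_\infty\sigma^{-S-d-1}$. Moreover,
$$\int z\,dt=0,\qquad \int z\,dm=g(t),\qquad \int(m_s-\mu_s(t))\,z\,dm_s=0\quad\text{for each }s. \tag{A.7}$$
Each identity holds for all values of the remaining arguments.

**Proof.** Scale $g$ so that $\|g\|_\infty\le1$. Divide $I$ into consecutive intervals $I_1,\dots,I_\ell$ with lengths comparable to $\sigma$, so short that each $\mu_s$ varies by at most $\sigma/2$ on $I_j\cup I_{j+1}$.

*Step 1: a local representation.* Fix $u_j\in I_j$. For $\phi\in\mathcal V_s$, let $[\phi]=\sum_{i<d}|\phi^{(i)}(u_j)|$. The Wronskian condition gives $\|\phi\|_{C^d(I)}\le C[\phi]$, uniformly in $u_j$. Taylor expansion and equivalence of norms on polynomials of degree below $d$ give
$$\int_{I_j}|\phi|\ge c\sum_{i<d}\sigma^{i+1}|\phi^{(i)}(u_j)|-C\sigma^{d+1}[\phi]\ge c\sigma^d[\phi].$$
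By the Hahn–Banach theorem, each functional $\phi\mapsto\phi^{(i)}(u_j)$ with $i<d$ is integration over $I_j$ against a function bounded by $C\sigma^{-d}$. The value $\phi(u)$ is a combination of these functionals with bounded continuous coefficients. There is therefore a kernel with $|\Gamma_{js}|\le C\sigma^{-d}$ and
$$\int_{I_j}\Gamma_{js}(t,u)\phi(t)\,dt=\phi(u)\qquad\text{for all }u\in I,\ \phi\in\mathcal V_s. \tag{A.8}$$

*Step 2: a first candidate.* With $v_{js}=\mu_s(u_j)$, define
$$r_{js}(m_s;x_s)=\frac1\sigma\Big(1+\frac{12(m_s-v_{js})(x_s-v_{js})}{\sigma^2}\Big)1\{|m_s-v_{js}|\le\sigma/2\}.$$
This signed density is affine in $x_s$. For every real $x_s$, it has mass one and mean $x_s$. The product $R_j(m;x)=\prod_sr_{js}(m_s;x_s)$ is therefore multilinear in $x$.

Set $z_0(t,m)=g(t)R_j(m;\mu(t))$ for $t\in I_j$. This function has the required support, is bounded by $C\sigma^{-S}$, and satisfies the last two identities in (A.7).

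Let $I_{\le j}=I_1\cup\dots\cup I_j$. Summation by parts gives
$$\int z_0\,dt=\sum_{j<\ell}\int_{I_{\le j}}g(u)\,(R_j-R_{j+1})(m;\mu(u))\,du. \tag{A.9}$$
The boundary term vanishes because $R_\ell(m;\cdot)\in\mathcal L$.

*Step 3: correction.* Change one factor at a time to write $R_j-R_{j+1}=\sum_s\zeta_{js}Q_{js}$, where
$$\zeta_{js}=r_{js}-r_{j+1,s},\qquad Q_{js}=\prod_{i<s}r_{j+1,i}\prod_{i>s}r_{ji}.$$
For every $x_s$, the function $\zeta_{js}(\cdot\,;x_s)$ has zero mass and zero mean. Also $Q_{js}(m;\cdot)\in\mathcal L_s$. For $t\in I_j$ with $j<\ell$, put
$$z_1(t,m)=-\sum_sQ_{js}(m;\mu(t))\int_{I_{\le j}}g(u)\,\Gamma_{js}(t,u)\,\zeta_{js}(m_s;\mu_s(u))\,du,$$
and put $z_1=0$ on $I_\ell$. By (A.8), $\int z_1\,dt$ is the negative of (A.9).

Term $s$ of $z_1$ integrates to zero in $m_s$ against every affine function. For $i\ne s$, it integrates to zero in $m_i$ against $m_i-\mu_i(t)$, because its $i$th factor has mass one and mean $\mu_i(t)$. Hence $z=z_0+z_1$ satisfies (A.7).

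The support condition follows from the choice of intervals. Finally, $|Q_{js}(m;\mu(t))|\le C\sigma^{-(S-1)}$ for $t\in I_j$, and $|\zeta_{js}(m_s;\mu_s(u))|\le C\sigma^{-2}$ for $u\in I$. With the bound on $\Gamma_{js}$, these give $|z_1|\le C\sigma^{-S-d-1}$. ∎

### A.6 Proof of Theorem 2

Define a linear functional on $\mathcal L+\bar x\mathcal L$ by
$$p_0+\bar x\,p\ \longmapsto\ \operatorname{Cov}(T,p(X)).$$
It is well defined, since $\bar xp\in\mathcal L$ only when $p$ is constant. By Assumption 4(c), restriction to the curve embeds this finite-dimensional space in $L^2(I)$. The functional is therefore represented by a smooth function $g$. For all $p\in\mathcal L$,
$$\int g(t)\,p(\mu(t))\,dt=0,\qquad \int g(t)\,t\,p(\mu(t))\,dt=\operatorname{Cov}(T,p(X)). \tag{A.10}$$

Let $\tau=\mathbb ET$ and $g_*(t)=(t-\tau)(f(t)-g(t))$. By (A.10), $g_*$ is also orthogonal to every $p\circ\mu$. Assumption 4(a) lets us apply Lemma A.3 with $d=D$ to $g$ and to $g_*$. Call the resulting functions $z$ and $z_*$.

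Let $y_0=\mathbb EY$. Choose bounded functions $\lambda_0,\lambda_1$ with compact support in $\mathcal Y$ such that
$$\int\lambda_0=1,\qquad\int(y-y_0)\lambda_0=0,\qquad\int\lambda_1=0,\qquad\int(y-y_0)\lambda_1=1.$$
Add to the true law of $(T,M,Y)$ the signed density
$$\eta\,z(t,m)\lambda_0(y)-\frac{\eta b}{1+\eta}\,z_*(t,m)\lambda_1(y). \tag{A.11}$$
On the support of (A.11), Assumption 5 makes the true law at least $c\sigma^{-S}$ times Lebesgue measure. The perturbation is bounded by $C|\eta|\sigma^{-S-D-1}$ and has total mass zero. The sum is therefore a probability law when $|\eta|\le c\sigma^{D+1}$.

We check that this law, together with the same $\mu$, defines an observationally equivalent structure.

- The first identity in (A.7) leaves the law of $(Y,M)$ unchanged.
- The second makes the latent density $f+\eta g$, which satisfies Assumption 2 for small $\eta$.
- The third preserves the zero mean of $M_s-\mu_s(T)$ given $T$ and the other sources, and also given $(T,Y)$.

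Integrating $y-y_0$ against the new law at a fixed $t$ gives
$$b(t-\tau)f-\frac{\eta b}{1+\eta}(t-\tau)(f-g)=\frac b{1+\eta}(t-\tau)(f+\eta g).$$
The outcome regression is thus linear with slope $\tilde b=b/(1+\eta)$. Conditioning on $(\tilde T,\tilde\varepsilon)$ is the same as conditioning on $(\tilde T,\tilde Y)$, and the perturbation has compact support. Hence Assumption 1 holds.

Finally, (A.10) with $p=1$ and $p=\bar x$ gives $\mathbb E\tilde T=\tau$ and $\operatorname{Var}\tilde T=(1+\eta)\operatorname{Var}T$. Therefore $\tilde\beta=\beta/\sqrt{1+\eta}$. ∎

### A.7 Proof of Proposition 3

The upper bound is Theorem 1 with $d=S$.

For affine sources, $\mathcal V_s$ consists of the polynomials of degree below $S$, so Lemma A.3 applies with $d=S$. Each $p\circ\mu$ with $p\in\mathcal L$ has degree at most $S$.

Let $g$ be the residual from projecting $G$ in $L^2(I)$ onto the polynomials of degree at most $S+1$. Then $g$ and $g_*=(t-\tau)g$ both satisfy the orthogonality condition of Lemma A.3. Replace (A.11) by $\eta z\lambda_0+\eta bz_*\lambda_1$.

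The verification in A.6 gives an observationally equivalent structure, with the same $\mu$ and $b$, whenever $|\eta|\le c\sigma^{S+1}$. In that structure,
$$\mathbb EG(\tilde T)-\mathbb EG(T)=\eta\int g^2,$$
and $\int g^2>0$. ∎

### A.8 Proof of Theorem 3

The objects entering (4) lie in a finite product of copies of $\mathbb R$ and $L^1[-K,K]$, which is separable. An approximate minimizer can therefore be selected measurably from a fixed countable set of structures.

Every variable whose mean enters $\rho$ has a variance that is bounded uniformly over $\sigma\le1$ and $v\in[-K,K]$. Hence $\mathbb E\rho(P_n,P)\le Cn^{-1/2}$.

The true structure is feasible in (4). By the triangle inequality, the selected structure satisfies
$$\alpha\le2\rho(P_n,P)+2\,\mathbb E|U|^{d+1}+1/n=O_p\big(n^{-1/2}+\sigma^{d+1}\big).$$
With probability approaching one, $\alpha\le\alpha_0$, and Proposition 2 gives the result. ∎
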